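# The Additive Error of Welfare-Centric Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Esmaeili, and Morgenstern introduced Rawlsian and Utilitarian clustering objectives that charge each group for distance and for disproportionate representation. Their algorithms for the two objectives are parallel, and both carry an additive error proportional to the number of clusters $k$. We study how far this error can be reduced and find that the objectives behave differently.

Suppose there are $H$ groups and the smallest has $n_{\min}$ points. Under the Exponential Time Hypothesis, Rawlsian error below a small constant times $k/n_{\min}$ requires time $n^{\Omega(\log H)}$. This holds on the real line, even if a nearly linear multiplicative loss is allowed. We match this running time with an algorithm whose multiplicative loss depends only on the group proportions. In polynomial time, the same algorithm lowers the coefficient of the Rawlsian error from $H+1$ to $1/4+\varepsilon$, and that of the Utilitarian error from $2$ to any $\varepsilon>0$.

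## 1 Introduction

When a clustering determines where people are served, a demographic group cares both about how far its members travel and about how well it is represented in each cluster. Welfare-centric clustering [1, 2] combines these concerns into one disutility per group. Zhang et al. [1] approximate the largest disutility (the Rawlsian objective) and the sum of the disutilities (the Utilitarian objective). Both guarantees contain an additive term that comes from rounding a linear program.

A small example shows where the term comes from. Suppose a group has 30 of 90 points and should make up at least a third of each cluster. Clusters of sizes 30 and 60 can meet this requirement. Clusters of sizes 31 and 59 cannot, since they would need $11+20$ members of the group. The linear program does not see the difference. To remove the error, an algorithm must choose sizes that are arithmetically suitable for many groups at once. This paper is about the complexity of that choice.

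**Our Contributions and Outline.** Section 2 discusses earlier work, and Section 3 defines the coefficient $\eta$ of the additive error. Section 4 gives the lower bounds. In particular, polynomial-time algorithms cannot improve the linear dependence of the Rawlsian error on $k$. Section 5 gives an algorithm showing that the Rawlsian lower bound has the right running time and the right order of error. The proofs are in the Appendix.

| Objective | $\eta$ in [1] | Algorithms here | Lower bounds here |
|---|---|---|---|
| Rawlsian | $H+1$ | $1/4+\varepsilon$ in polynomial time; any fixed $\eta>0$ in time $n^{O(\log H)}$ | $\eta=1/100$ needs time $n^{\Omega(\log H)}$ (ETH) |
| Utilitarian | $2$ | any $\eta>0$ in time $n^{\mathrm{poly}(1/\eta)}$ | time $n^{\Omega(\log(1/\eta))}$ is needed (Gap-ETH) |

Our algorithms have larger multiplicative factors than those of [1], although the factors do not depend on $n$ or $k$. The lower bounds hold against these larger factors as well.

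## 2 Related Work

Bercea et al. [3] and Bera et al. [4] approximate proportionally fair clustering with a constant additive violation per cluster and color. Bercea et al. also show that inconvenient ratios give the natural relaxation a large integrality gap. Violations can be avoided at a constant multiplicative loss in time exponential in $k$ and $H$ [5]. For $k$-median, they can be avoided at loss $O(\log k)$ in time $n^{O(H)}$ [6]. Vakilian [7] obtains loss $O(\log k)$ in polynomial time for the different constraint of pairwise fairness.

The closest lower bounds are those of Esmaeili et al. [8, Sections 5 and 7]. They prove additive hardness for proportional violations, including violations summed over clusters. However, they forbid any excess over a given distance budget, so their bounds do not apply to algorithms with a multiplicative loss. Cheng et al. [9] prove hardness of every ratio below 3 for fair $k$-means. Bandyapadhyay et al. [10] prove nearly linear hardness for exact pairwise fairness with overlapping groups. Our groups are disjoint, and our reduction forces a single group to suffer total violation $\Omega(k)$.

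Encoding hard problems in fractional parts goes back to work on simultaneous Diophantine approximation [11, 12]. Using codes to create a gap without the PCP theorem is familiar from parameterized complexity [13]. Reductions of size $2^{O(\sqrt N)}$ follow the pattern used for free games and Nash equilibria [14, 15]. Our algorithm borrows center selection and flow rounding from [1, 3, 4], and a standard proximity argument from integer programming [16]. Its main new ingredient is the sampling bound in Lemma 5.4.

## 3 Problem Statement

The input lists $n$ points of a metric space, some of which may coincide, and an integer $k\le n$. Each point has one of $H\ge2$ colors. Color $h$ has $n_h$ points, proportion $r_h=n_h/n$, and tolerances $\alpha_h,\beta_h\ge0$. Put $l_h=\max(0,r_h-\beta_h)$, $u_h=\min(1,r_h+\alpha_h)$, and
$$v_h(x,s)=(l_hs-x)^++(x-u_hs)^+ .$$

A solution assigns the points to at most $k$ centers. Fix $p\in\{1,2\}$, and let $\mathcal D_h$ be the sum of the $p$-th powers of the distances traveled by color $h$. If cluster $i$ has $s_i$ points, of which $X_{ih}$ have color $h$, the violation of $h$ is $\mathcal V_h=\sum_i v_h(X_{ih},s_i)$. For $\lambda\in[0,1]$, the disutilities and objectives of [1] are
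$$D_h=\frac{\lambda\mathcal D_h+(1-\lambda)\mathcal V_h}{n_h},\qquad R=\max_hD_h,\qquad U=\sum_hD_h .$$

An algorithm is a **$(\rho,\eta)$-approximation** for the respective objective if it guarantees
$$R\le\rho\,\mathrm{OPT}_R+\eta(1-\lambda)\frac{k}{n_{\min}},\qquad U\le\rho\,\mathrm{OPT}_U+\eta(1-\lambda)\sum_h\frac{k}{n_h}.$$
The proofs in [1] give $\eta=H+1$ and $\eta=2$.

We use two hypotheses about 3-CNF formulas with $N$ variables and $O(N)$ clauses. The Exponential Time Hypothesis (ETH), in its sparse form [17], says that deciding satisfiability needs time $2^{\Omega(N)}$. Gap-ETH [18, 19] says the same about distinguishing satisfiable formulas from those in which every assignment falsifies at least a $\gamma$ fraction of the clauses, for some constant $\gamma>0$.

## 4 Lower Bounds

Fix $p$ and rational numbers $\lambda,\delta,\sigma\in(0,1)$. Our instances have $\alpha_h=\beta_h=\delta r_h$, as in the experiments of [1]. Let $F$ be a formula as above. Let $q\le\sqrt N$ be an integer exceeding a sufficiently large constant, and set $k=q+1$. Asymptotics in this section refer to $N\to\infty$.

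The sizes of $q$ clusters will encode an assignment to $F$. Each block of the assignment is spread over all $q$ clusters by a code, so that one false clause affects many clusters.

### 4.1 From Clauses to Colors

The greedy Gilbert–Varshamov construction gives, in time $2^{O(q)}$, a binary linear code $E:\{0,1\}^{2\kappa}\to\{0,1\}^q$ with $\kappa=\Omega(q)$ and distance at least $0.49q$.

Split the variables into blocks of at most $\kappa$ and the clauses into blocks of at most $\kappa/3$. Number all blocks $c=1,\dots,m$, where $m=O(N/q)$. A *label* $\pi\in\{0,1\}^\kappa$ gives values to the variables of a variable block, or three bits to each clause of a clause block. Write $E_c(\pi)=E(\pi,0)$ for clause blocks and $E_c(\pi)=E(0,\pi)$ for variable blocks.

Each occurrence of a variable in a clause gives a *constraint* between the clause's block $c$ and the variable's block $c'$. The constraint accepts a pair of labels if the three bits satisfy the clause and the bit of this occurrence equals the variable's value.

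Set $M=10^6$ and $\theta_c=(1+M^{-c})/\Lambda$, with $\Lambda$ defined below. Each constraint has three *primary tests* $(\theta,Z)$:
$$(\theta_c,\operatorname{Im}E_c),\qquad(\theta_{c'},\operatorname{Im}E_{c'}),\qquad\big(\theta_c+\theta_{c'},\{E(\pi,\pi'):(\pi,\pi')\text{ is accepted}\}\big).$$
Their *orders* are $1$, $1$, and $2$. Each primary test $(\theta,Z)$ has a *companion* $(2\theta,\{0\})$ of twice its order.

For every constraint, each of its six tests, and every $b\in\{0,1\}^q$, create a *test color*. Add one *filler color*, numbered $0$. This determines $H$. Choose an even constant $t\ge5/\sigma$ and put
$$\Lambda=\Big\lceil\frac{20H}{1-\delta}\Big\rceil,\quad W=\Lambda M^{m+q},\quad B=W^t,\quad B_i=BM^i,\quad n'=\sum_{i=1}^qB_i .$$
Writing $|\cdot|$ for Hamming weight, define for the test color $h=(\theta,Z,b)$
$$l_h=\theta+\sum_{j=1}^q\frac{b_j/2-6/M}{B_j},\qquad T_h=\frac12\max_{z\in Z}|z\oplus b|+\frac{12q}{M},\qquad n'_h=\lceil l_hn'+T_h\rceil .$$
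Let $n$ be $BM^{q+1}$ times the numerator of $1-\delta$. Test color $h$ has $n_h=l_hn/(1-\delta)$ points, which is an integer. All remaining points are fillers.

### 4.2 Placing the Points

Consider an integer vector $s=(s_1,\dots,s_q)$ with sum $n'$ and $|s_i-B_i|\le B$. Define a table $X(s)$ as follows. For a test color $h$, put $X_{ih}=\lceil l_hs_i\rceil$ when $i<q$, and choose $X_{qh}$ so that the column sums to $n'_h$. Fillers bring the sum of row $i$ to $s_i$.

Let $\xi=(W^2/B)^{1/p}$. Site $i\in\{1,\dots,q\}$ lies at coordinate $i\xi$ and holds row $i$ of $X(B_1,\dots,B_q)$. The other $n-n'$ points lie at a *reservoir* site at coordinate $-2W^2$.

**Lemma 4.1.** *The instance is well defined, with $\log n=O(N/q)$, $\log H=O(q+\log N)$, and $1/r_{\min}\le n^\sigma$. If $F$ is satisfiable, then*
$$n^{1-\sigma}\mathrm{OPT}_R\le n^{1-\sigma}\mathrm{OPT}_U=o(1/n_{\min}).$$

Call a test color *unhappy* if $\mathcal V_h/n_h>0.01005\,k/n_{\min}$.

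**Lemma 4.2.** *For every solution with $R\le kH/n_{\min}$, there is a labeling of the blocks such that every violated constraint has an unhappy color.*

These two lemmas give the main result.

**Theorem 4.3.** *There is a constant $c_0>0$ for which the following statements hold, even for instances on the line with $\alpha_h=\beta_h=\delta r_h$ and $1/r_{\min}\le n^\sigma$.*

1. *Under ETH, the Rawlsian objective has no $(n^{1-\sigma},1/100)$-approximation running in time $n^{c_0\log H+O(1)}$.*
2. *Under Gap-ETH, for every sufficiently small fixed $\eta>0$, the Utilitarian objective has no $(n^{1-\sigma},\eta)$-approximation running in time $O(n^{c_0\log(1/\eta)})$.*

*Remark.* The algorithm may place its centers anywhere. Under the randomized forms of the hypotheses, the theorem also covers algorithms that succeed with constant probability.

## 5 Algorithms and Theoretical Guarantees

We treat both objectives together. For the Rawlsian objective, let $\mathcal W$ be the set of all probability vectors on the colors, and put $K=H$. For the Utilitarian objective, let $\mathcal W$ contain only the probability vector with $w_h\propto1/n_h$, and put $K=1$.

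Define $\mathcal N(z)=\max_{w\in\mathcal W}w\cdot z$, and let $\omega$ be the largest coordinate of any vector in $\mathcal W$. The function $\mathcal N$ is monotone and subadditive. For $z\ge0$, it is at most both $\max_hz_h$ and $\omega\sum_hz_h$.

> **Algorithm 1: SizeSamplingAlg**, with integer parameters $a\ge2$ and $g\ge6a$.
> 1. Find centers $S$ with a constant-factor $k$-median or $k$-means algorithm.
> 2. Solve relaxation (1), and sample an assignment for each closed region.
> 3. Elsewhere, sample cluster sizes independently by cell, and adjust them within teams.
> 4. Redistribute the colors within each district.
> 5. Round to an integral assignment.

### 5.1 The Relaxation

The *home* of a point is its nearest center in $S$. The *movement* of an assignment $\phi$ is $\operatorname{mov}(\phi)=\sum_jd^p(\mathrm{home}(j),\phi(j))$, extended linearly to fractional assignments. A point *crosses* $A\subseteq S$ if exactly one of its home and its assigned center lies in $A$.

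Let $\mathcal L$ be the binary hierarchy of components formed by Kruskal's algorithm on $S$. For $A\in\mathcal L\setminus\{S\}$, put $\operatorname{gap}(A)=d(A,S\setminus A)$. Both $A$ and its parent are connected by edges of length at most $\operatorname{gap}(A)$, and gaps do not decrease going up the hierarchy. *Regions* are the maximal members of $\mathcal L$ with at most $g$ centers. *Cells* are the maximal members with at most $a$ centers.

The relaxation chooses, for each region $A$, a random assignment $\phi_A$ of all the points. These assignments must have common marginals $x_{ij}=\Pr[\phi_A(j)=i]$. Let $L=\operatorname{mov}(x)$. Let $T$ be the sum, over regions $A$, of the expected total violation of $\phi_A$ at the centers of $A$. The objective is
$$\min\ \lambda L+(1-\lambda)T.\tag{1}$$
Let $D^*_h$ denote the disutilities in an optimal solution for the objective at hand.

**Lemma 5.1.** *Relaxation (1) can be solved in time $n^{O(g)}$, and its value is $O(\sum_hn_hD_h^*)$. Every assignment $\phi$ to $S$ satisfies $\lambda\sum_h\mathcal D_h=O(\lambda\operatorname{mov}(\phi)+\sum_hn_hD_h^*)$.*

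A region is *closed* if at most $1/(a\omega)$ points cross it in expectation, and *open* otherwise. In every $\phi_A$, send home all points that cross a closed region. The marginals remain common and the movement does not increase. The symbols $L$ and $T$ keep their original values.

From now on, $\phi_A$ denotes the modified assignment. For $i\in A$, let $\bar X_i$, $\bar s_i$, and $t_{ih}$ be the expected color counts, size, and violation of color $h$ at $i$. Points whose home is in a closed region $A$ are assigned by a sample of $\phi_A$. It remains to assign the others, which we call *open points*.

**Lemma 5.2.** *We have $\omega\sum_{i,h}t_{ih}\le\omega T+4k/a$. The cells of the open regions can be grouped into teams, and the teams into districts, so that:*

1. *There are at most $2k/a$ teams, each with at most $2a$ centers. Centers in cells $P,P'$ of one team are within distance $6a\max(\operatorname{gap}(P),\operatorname{gap}(P'))$.*
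2. *There are at most $2k/g$ districts $G$, each with at most $2g$ centers, and $\sum_G\operatorname{diam}(G)^p\le g^{O(1)}\omega L$.*

### 5.2 Sampling and Rounding

For each cell $P$ in an open region $A$, draw an independent sample of $\phi_A$. For $i\in P$, let $\tilde X_i$ and $s_i$ be the sampled color counts and size. The samples need not fit together, so we first correct their sizes.

**Lemma 5.3.** *We can compute a fractional assignment $x^0$ of the open points, with color counts $X^0$ and sizes $s'$, such that $\mathbb E\operatorname{mov}(x^0)\le a^{O(1)}L$. In every team, all centers but at most one have $s'_i\in\{0,s_i\}$. Moreover, with sums taken over the team,*
$$\sum_iX^0_i=\sum_i\bar X_i,\qquad\sum_iv_h(X^0_{ih},s'_i)\le\sum_it_{ih}\quad\text{for all }h.$$

To account for integrality, let $\hat v_h(\cdot,s)$ be the linear interpolation of $v_h(\cdot,s)$ between consecutive integers. Fix a district $G$. Let $f_G$ be its number of teams, and put $t^G_h=\sum_{i\in G}t_{ih}$.

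Among nonnegative matrices with the same row and column sums as $X^0$ on $G$, find by linear programming a matrix $X^1$ that minimizes $\mathcal N(\hat V^G)$, where
$$\hat V^G_h=\sum_{i\in G}\hat v_h(X^1_{ih},s'_i).$$

**Lemma 5.4.** *For every district $G$,*
$$\mathbb E\,\mathcal N(\hat V^G)\le2\omega\sum_ht^G_h+f_G+\min\Big\{\frac{|G|}4,\ O\Big(\frac ga+a\sqrt{ag\log(Kg)}\Big)\Big\}.$$

This lemma is where the objectives separate. The Rawlsian sample must be accurate for every weighting of the colors, which costs a factor $\log H$ in the size of a district. The Utilitarian sample needs to be accurate for only one weighting.

**Lemma 5.5.** *We can compute an integral assignment of the open points with movement at most*
$$2\operatorname{mov}(x^0)+O(g^2H)\sum_G\operatorname{diam}(G)^p,$$
*in which color $h$ has violation at most $t^G_h+\hat V^G_h+O(f_G)$ in each district $G$.*

**Theorem 5.6.** *For every $\varepsilon\in(0,1/2]$, in any metric and with any tolerances, the following $(\rho,\eta)$-approximations can be computed with probability at least $1/2$.*

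| Objective | $\eta$ | $\rho$ | Time |
|---|---|---|---|
| Rawlsian | $1/4+\varepsilon$ | $\varepsilon^{-O(1)}H/r_{\min}$ | $n^{O(1/\varepsilon)}$ |
| Rawlsian | $\varepsilon$ | $(\varepsilon^{-1}\log H)^{O(1)}H/r_{\min}$ | $n^{O(\varepsilon^{-5}\log(H/\varepsilon))}$ |
| Utilitarian | $\varepsilon$ | $\varepsilon^{-O(1)}(r_{\max}/r_{\min})^2$ | $n^{O(\varepsilon^{-5}\log(1/\varepsilon))}$ |

*Remark.* For fixed $\varepsilon$ and $\sigma\le1/4$, these factors are below $n^{1-\sigma}$ on the instances of Theorem 4.3. Hence, under ETH, the second row has complexity $n^{\Theta(\log H)}$ for every fixed $\varepsilon\le1/100$. For groups of comparable size, the third row has a constant multiplicative factor regardless of the number of groups.

## Appendix A: Useful Facts

The function $v_h$ is jointly convex and positively homogeneous, so it is subadditive. The function $\hat v_h$ is convex in its first argument. Both are 1-Lipschitz in each argument.

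**Fact A.1.** *Adding or removing one point increases the violation of a cluster, summed over colors, by at most 2. Also,*
$$0\le\hat v_h(x,s)-v_h(x,s)\le\min\Big\{\frac12,\ \frac14+\min_{y\in\mathbb Z}v_h(y,s)\Big\}.$$

*Proof.* Adding a point raises the lower violations by at most $\sum_hl_h\le1$, and one upper violation by at most 1. Removing a point raises one lower violation by at most 1. It raises an upper violation by at most $u_h$, and only for colors that are over-represented afterwards. Their values $u_h$ sum to at most 1.

For the second statement, consider the unit interval with integer endpoints that contains $x$. A kink of $v_h$ at distance $e$ from an endpoint contributes at most $e(1-e)\le\min(1/4,e)$ to the interpolation error. If both kinks are inside the interval, one of them is at distance $\min_{y\in\mathbb Z}v_h(y,s)$ from an endpoint. ∎

**Fact A.2** (total unimodularity; see [20]). *Take a rational vector and two laminar families of sets of its coordinates. In polynomial time, the vector can be written as a convex combination of integer vectors in which every coordinate, and the sum over every set in either family, is the floor or ceiling of its original value.*

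For a class $\mathcal F$ of functions and points $s_1,\dots,s_m$, let $\operatorname{Rad}(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\sum_i\epsilon_if(s_i)$, where the $\epsilon_i$ are independent uniform signs.

**Fact A.3** (see [21]).

1. *If the $s_i$ are independent, then $\mathbb E\sup_f\sum_i(f(s_i)-\mathbb Ef(s_i))\le2\,\mathbb E\operatorname{Rad}(\mathcal F)$. The usual symmetrization proof does not need identical distributions.*
2. *If $\mathcal F$ induces at most $J$ vectors in $[0,1]^m$, then $\operatorname{Rad}(\mathcal F)\le\sqrt{2m\ln J}$.*
3. *Rad is unchanged by negation and convex hulls, and is positively homogeneous. For pointwise sums or maxima of classes, it is at most the sum of their values.*

## Appendix B: Omitted Proofs

Write $\|x\|$ for the distance from $x$ to the nearest integer.

### B.1 Proofs for Section 4

**Claim B.1.** *Let $h=(\theta,Z,b)$ belong to a test of order $o$. Then $|\Lambda l_h-o|\le2o/M$. If $|s-B_i|\le B$, then*
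$$\|l_hs-\theta s-b_i/2+6/M\|\le2/M.$$

*Proof.* We have $|l_h-\theta|\le1/(BM)$ and $o\le\Lambda\theta\le o(1+1/M)$, which gives the first statement. Next,
$$(l_h-\theta)B_i=\sum_j(b_j/2-6/M)M^{i-j}.$$
The terms with $j<i$ are integers. Those with $j>i$ total at most $1/M$ in absolute value. Replacing $B_i$ by $s$ changes the left side by at most $1/M$. ∎

**Proof of Lemma 4.1.** Claim B.1 gives $1/(2\Lambda)\le l_h\le5/\Lambda$ for test colors. Hence $r_0\ge3/4$ and $1/r_{\min}\le2\Lambda\le W\le n^\sigma$. The size bounds follow from $H=O(2^qN)$, $n=O(W^{t+1})$, and $q\le\sqrt N$.

In any table $X(s)$, each test entry is within $k$ of $l_hs_i$, and $s_i\ge B\ge W^5$. So the test entries are positive and no test color is over-represented. The filler share of each row is $r_0+\delta(1-r_0)+o(1)$, which is within its allowed range.

Since $n'_h\ge l_hn'$, the share of every color among the first $q$ sites together is within $\delta r_h$ of $r_h$. Since $n'\le n/2$, the same holds at the reservoir. Thus the reservoir has nonnegative counts and no violation.

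Now suppose $F$ is satisfiable. Take labels $\pi_c$ that satisfy every constraint, and set
$$s_i=B_i+\frac\Lambda2\sum_{c=1}^mE_c(\pi_c)_i\,M^c\quad(i<q),\qquad s_q=n'-\sum_{i<q}s_i .$$
Then $|s_i-B_i|\le q\Lambda M^m\le B$. The number $\theta_cB_i$ is an integer, so expanding the product gives, for $i<q$,
$$\|\theta_cs_i-E_c(\pi_c)_i/2\|\le\tfrac12\sum_{c'<c}M^{c'-c}\le1/M.$$

Consider a test color $h=(\theta,Z,b)$. The code is linear and the constraint is satisfied, so there is one $z\in Z$ with $\|\theta s_i-z_i/2\|\le4/M$ for all $i<q$. By Claim B.1, the fractional part of $-l_hs_i$ lies in $(z_i\oplus b_i)/2+[0,12/M]$. Therefore
$$\sum_{i<q}(\lceil l_hs_i\rceil-l_hs_i)\le T_h,$$
and so $X_{qh}(s)\ge l_hs_q$. The table $X(s)$ has no violation.

Place a center at each site. Reaching $X(s)$ from the initial table moves $O(q^2\Lambda M^m)$ points, each by at most $q\xi$. Hence $\sum_h\mathcal D_h=O(W\xi^p)=O(W^3/B)$. Finally, $n^{1-\sigma}W^3/B=O(W^4/B^\sigma)=O(1/W)$. ∎

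**Proof of Lemma 4.2.** The total distance cost is at most $nR/\lambda=O(kH\Lambda)=o(W^2)$. On the other hand, $B$ points that each travel at least $\xi/2$ cost at least $W^2/4$.

Each of the $k$ sites holds at least $B$ points, so each has a center at distance less than $\xi/2$. These centers are distinct, so there are no others. Fewer than $B$ points use another site's center, and no point moves between the reservoir and the other sites. Thus the first $q$ clusters have sizes satisfying $|s_i-B_i|\le B$. Together they contain $n'$ points, of which $n'_h$ have test color $h$.

For $h=(\theta,Z,b)$, put $e_i=X_{ih}-l_hs_i$. Then $|e_i|\ge\|l_hs_i\|$ and $\sum_ie_i<T_h+1$. Counting only under-representation and applying Claim B.1,
$$\mathcal V_h\ge\frac12\sum_i(|e_i|-e_i)\ge\frac12\sum_i\Big\|\theta s_i+\frac{b_i}2\Big\|-\frac14\max_{z\in Z}|z\oplus b|-\frac{10q}M-\frac12 .$$
A color of order $o$ has $n_h/n_{\min}\le o(1+5/M)$. Put $\zeta=0.0101$. For large $q$, every color that is not unhappy therefore satisfies
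$$\frac12\sum_i\Big\|\theta s_i+\frac{b_i}2\Big\|-\frac14\max_{z\in Z}|z\oplus b|\le\zeta oq.\tag{2}$$

Fix a constraint with no unhappy color, and one of its primary tests $(\theta,Z)$, of order $o$. Choose $y\in\{0,1\}^q$ such that $d_i=\|\theta s_i-y_i/2\|\le1/4$. Then $\|2\theta s_i\|=2d_i$. Inequality (2) for the companion test with $b=0$ gives
$$\sum_id_i\le2\zeta oq.$$
Next apply (2) to the primary test, with $b$ the complement of $y$. Its left side is $\frac14\min_{z\in Z}|z\oplus y|-\frac12\sum_id_i$. So some $z\in Z$ has $|z\oplus y|\le8\zeta oq$, and hence
$$\sum_i\|\theta s_i-z_i/2\|\le6\zeta oq.\tag{3}$$

For every block $c$, choose the label $\pi_c$ that minimizes $\sum_i\|\theta_cs_i-E_c(\pi_c)_i/2\|$. This choice does not depend on the constraint. Apply (3) to the three primary tests of our constraint and use the triangle inequality modulo 1. For some accepted pair $(\pi,\pi')$, we get
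$$\tfrac12\,|E(\pi_c,\pi_{c'})\oplus E(\pi,\pi')|\le6\zeta q(1+1+2).$$
The two codewords are at distance at most $0.4848q<0.49q$, so they are equal. Hence the labeling satisfies the constraint. ∎

**Proof of Theorem 4.3.** For part 1, take $q=\lfloor\sqrt N\rfloor$. If $F$ is satisfiable, Lemma 4.1 shows that the assumed algorithm returns
$$R\le(1-\lambda)(k/100+o(1))/n_{\min}.$$
If $F$ is unsatisfiable, every labeling violates a constraint. By Lemma 4.2, every solution then has $R>0.01005(1-\lambda)k/n_{\min}$. Since $\log n$ and $\log H$ are $O(\sqrt N)$, this decides satisfiability in time $2^{O(c_0N)+O(\sqrt N)}$. For small $c_0$, that contradicts ETH.

For part 2, take $q=\lfloor\frac12\log_2(1/\eta)\rfloor$. If $F$ is satisfiable, the algorithm returns $U\le(\eta+o(1))(1-\lambda)\sum_hk/n_h$.

In the negative case of Gap-ETH, every labeling violates at least a $\gamma/3$ fraction of the constraints. By Lemma 4.2, either $U>kH/n_{\min}$, or at least $\gamma(H-1)/(18\cdot2^q)$ colors are unhappy. In both cases, for small $\eta$,
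$$U\ge\frac{\gamma}{3600\cdot2^q}(1-\lambda)\sum_h\frac k{n_h}\ge2\eta(1-\lambda)\sum_h\frac k{n_h}.$$
The two cases are distinguished in time $2^{O(c_0N)+O(N/q)}$. For small $c_0$ and $\eta$, that contradicts Gap-ETH. ∎

### B.2 Proofs for Section 5

**Proof of Lemma 5.1.** As in [1], send each optimal cluster to the center of $S$ nearest to its own center. By subadditivity, no color's violation increases. A point $j$ with optimal center $i^*$ ends within $2d(j,\mathrm{home}(j))+2d(j,i^*)$ of its home. Since $S$ is a constant-factor solution for distance alone, the movement is at most a constant times the total distance cost of the optimal solution. This bounds the value of (1). The last statement of the lemma follows from $(y+y')^p\le2(y^p+y'^p)$.

To solve (1), introduce for each region $A$ and each $s\in\{0,\dots,n\}^A$ a probability $y_s$ and variables $x^s_{ij}\ge0$. For each region, impose
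$$\sum_sy_s=1,\qquad\sum_sx^s=x,\qquad\sum_{i\in S}x^s_{ij}=y_s,\qquad\sum_jx^s_{ij}=s_iy_s\quad(i\in A).$$
For $i\in A$, charge $y_s\hat v_h(X^s_{ih}/y_s,s_i)$, where $X^s$ gives the color counts of $x^s$. This charge is a maximum of at most $n$ linear functions. We obtain a linear program of size $n^{O(g)}$, whose value is at most that of (1) by convexity.

Conversely, Fact A.2 writes $x^s/y_s$ as a mixture of integral assignments with the same sizes on $A$ and with every color count rounded up or down. Their expected violation is exactly the interpolated one. ∎

**Proof of Lemma 5.2.** At most $k/(a\omega)$ moves are canceled in expectation, and each changes two clusters. The marginals are common to all regions, so Fact A.1 gives the first statement.

A point that crosses a region $A$ moves at least $\operatorname{gap}(A)$, and it crosses at most two regions. Therefore
$$\sum_{A\text{ open}}\operatorname{gap}(A)^p\le2a\omega L.\tag{4}$$

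We use the following grouping twice. Take disjoint sets $P\subseteq S$ with at most $b$ centers each. Suppose each $P$ lies in a ball of radius $r(P)$ that contains at least $b$ centers.

Scan the balls by increasing radius, keeping a ball if it shares no center with those already kept. At most $k/b$ balls are kept. Attach each $P$ to a kept ball that meets its own and has no larger radius. All of $P$ is within $3r(P)$ of that ball's midpoint. Split the sets attached to one ball greedily into bundles with between $b$ and $2b$ centers, and at most one smaller bundle. There are at most $2k/b$ bundles. Centers from members $P,P'$ of a bundle are within $6\max(r(P),r(P'))$.

To form teams, apply this to the cells of open regions, with $b=a$ and $r(P)=a\operatorname{gap}(P)$. A ball around any center of $P$ qualifies, because the parent of $P$ has more than $a$ centers and is connected by edges of length at most $\operatorname{gap}(P)$.

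To form districts, apply it to the teams, with $b=g$. For a team, let $A$ be the region of largest gap that meets it. Use the ball of radius $g\operatorname{gap}(A)$ around a center they share. This ball contains at least $g$ centers, and it contains the team because $g\ge6a$. Each region meets at most $g$ districts, so (4) gives
$$\sum_G\operatorname{diam}(G)^p\le(6g)^p\cdot g\cdot2a\omega L.\qquad∎$$

**Proof of Lemma 5.3.** Fix a team. For a vector $z$ on its centers, write $z(Q)=\sum_{i\in Q}z_i$ and
$$\Gamma(z)=\sum_Q\operatorname{gap}(Q)^p\,|z(Q)|,$$
where $Q$ ranges over the at most $4a$ members of $\mathcal L$ contained in the team's cells.

Put $z=s-\bar s$. Then $\mathbb E|z(Q)|$ is at most twice the expected number of points that cross $Q$. Over all teams, a point crosses at most $2a$ such sets. Hence $\sum_{\text{teams}}\mathbb E\,\Gamma(z)\le4aL$.

Order the team's cells $P_1,P_2,\dots$ by increasing gap, and obtain $s'$ from $s$ as follows.

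- If the sampled total is at most the total of $\bar s$, add the difference to one center of $P_1$, and put $j=1$.
- Otherwise, lower sizes toward zero one center at a time, following the order of the cells, and stop when the totals agree. Let $P_j$ be the last cell touched.

Let $J=\sum_{j'\ge j}|z(P_{j'})|$. In the first case, the amount added is at most $J$. In the second case,
$$\bar s(P_1\cup\dots\cup P_{j-1})+(\text{amount removed from }P_j)=\sum_{j'\ge j}z(P_{j'})\le J.$$
In both cases, $z'=s'-\bar s$ satisfies $|z'(Q)|\le|z(Q)|+J$ inside the first $j$ cells, and agrees with $z$ elsewhere. Since $\operatorname{gap}(P_j)^pJ\le\Gamma(z)$, we get $\Gamma(z')\le(4a+1)\Gamma(z)$.

Transport $\bar s$ to $s'$ by matching surpluses with deficits, first from the bottom of $\mathcal L$ upward within each cell, and then across cells. Within a cell, at most $|z'(Q)|$ units are matched between $Q$ and its sibling, over distance at most $a\operatorname{gap}(Q)$. Each cell $P$ contributes $|z'(P)|$ units to the last stage. By Lemma 5.2, the total cost is at most $(6a)^p\Gamma(z')$.

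Start from the common marginals. Whenever a fraction of the mass at a center is transported, move that fraction of every point assigned there. The result $x^0$ preserves the team's color totals and has expected movement $a^{O(1)}L$. By homogeneity and subadditivity, its violation for color $h$ in the team is at most $\sum_iv_h(\bar X_{ih},\bar s_i)$. By Jensen's inequality, this is at most $\sum_it_{ih}$. ∎

**Proof of Lemma 5.4.** For the bound $|G|/4$, use $X^0$ as a candidate and apply Fact A.1. The interpolation error at center $i$ is at most $1/4+v_h(\tilde X_{ih},s_i)$ if $s'_i=s_i$. It is zero if $s'_i=0$, and at most $1/2$ at the at most $f_G$ other centers. Lemma 5.3 and taking expectations give the bound.

We prove the other bound in three steps.

*Step 1: duality.* For $w\in\mathcal W$ and $\mu\in\mathbb R^H$, define
$$\Phi(s)=\min\Big\{\sum_h\big(w_h\hat v_h(y_h,s)+\mu_hy_h\big):y\ge0,\ \sum_hy_h=s\Big\}.$$
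Linear programming duality gives
$$\mathcal N(\hat V^G)=\max_{w,\mu}\sum_{i\in G}\big(\Phi(s'_i)-\mu\cdot\bar X_i\big).$$
With $v_h$ in place of $\hat v_h$, the minimum defining $\Phi$ is homogeneous in $s$, so it equals $\psi s$ for some $\psi=\psi(w,\mu)$. Put $\Delta(s)=\Phi(s)-\psi s$. Then $0\le\Delta\le1$ and $\Delta(0)=0$.

Using $\tilde X_i$ as a candidate shows that $\mathbb E\Phi(s_i)\le\sum_hw_ht_{ih}+\mu\cdot\bar X_i$. Also, $\sum_is'_i=\sum_i\mathbb Es_i$, so the linear parts of $\sum_i\Phi(s'_i)$ and $\sum_i\mathbb E\Phi(s_i)$ cancel. Therefore
$$\mathcal N(\hat V^G)\le\omega\sum_ht^G_h+f_G+\sup_{w,\mu}\sum_{i\in G}\big(\Delta(s_i)-\mathbb E\Delta(s_i)\big).\tag{5}$$

*Step 2: the form of $\Delta$.* For $\tau\ge-1$, let
$$\chi_{h,\tau}(s)=\min_{y\in\mathbb Z_{\ge0}}\big(v_h(y,s)+\tau y\big)-\min_{y\ge0}\big(v_h(y,s)+\tau y\big).$$
This lies in $[0,1]$ by Fact A.1. A real minimizer is $u_hs$ for $\tau\in[-1,0]$, is $l_hs$ for $\tau\in[0,1]$, and is $0$ for $\tau\ge1$. Its floor or ceiling is an integer minimizer. Hence $\chi_{h,\tau}(s)$ is 1-Lipschitz in $\tau$ and vanishes for $\tau\ge1$.

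Dualizing the constraint $\sum_hy_h=s$ gives
$$\Phi(s)=\max_{\nu\le\min_h(\mu_h+w_h)}\Big[\nu s+\sum_h\min_{y\ge0}\big(w_h\hat v_h(y,s)+(\mu_h-\nu)y\big)\Big].$$
With $v_h$ in place of $\hat v_h$, homogeneity and weak duality show that the bracket equals $(\psi-c_\nu)s$, where $c_\nu\ge0$ does not depend on $s$. Put
$$\tau_h(\nu)=\min\Big(1,\frac{\mu_h-\nu}{w_h}\Big),\qquad F_\nu=\sum_{h:w_h>0}w_h\chi_{h,\tau_h(\nu)}.$$
Then
$$\Delta(s)=\max_\nu\big(F_\nu(s)-\min(1,c_\nu s)\big).$$
The truncation at 1 changes nothing, because $F_\nu\le1$ and $\Delta\ge0$.

Every $\tau_h$ is nonincreasing in $\nu$, and $\sum_hw_h\tau_h\in[-1,1]$. Split the range of $\nu$ into at most $2a+1$ intervals on each of which this sum varies by at most $1/a$. On each interval, $F_\nu$ varies by at most $1/a$, uniformly in $s$.

For interval $j$, pick one $\nu$ and round its values $\tau_h$ to multiples of $1/a$, obtaining a function $F_j$. Let $c_j$ be the infimum of $c_\nu$ on the interval. Then, for all $s$,
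$$\Big|\Delta(s)-\max_j\big(F_j(s)-\min(1,c_js)\big)\Big|\le\frac2a.\tag{6}$$

*Step 3: uniform convergence.* Consider $m\le2g$ sample points. In the Rawlsian case, $F_j$ lies in the convex hull of $H(2a+1)$ fixed functions. In the Utilitarian case, it ranges over a fixed convex combination of classes with $2a+1$ functions each. In both cases, Fact A.3 bounds the Rad of the possible functions $F_j$ by $\sqrt{2m\ln(K(2a+1))}$.

The functions $\min(1,cs)$ are nondecreasing. On the sample, they lie in the convex hull of $m+1$ threshold vectors. Hence the class of maxima in (6) has Rad at most $O(a\sqrt{m\log(Kg)})$.

Partition $G$ into at most $a$ sets, each with at most one center from any cell. Within each set, the $s_i$ are independent. Apply Fact A.3 to each set, sum using Cauchy–Schwarz, and add $4|G|/a$ for the error in (6). The expected supremum in (5) is $O(g/a+a\sqrt{ag\log(Kg)})$. ∎

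**Proof of Lemma 5.5.** By Fact A.2, round $x^0$ without increasing its movement, so that every center–color count, district–color count, and district size goes to its floor or ceiling. Let $Y$ be the resulting matrix of counts. Fix a district $G$.

*Matching the totals.* At most $f_G$ of the $s'_i$ are fractional. Round them up or down to integers $s''_i$ whose sum is the total of $Y$ on $G$. Adjust $X^1$ to have row sums $s''$ and the column sums of $Y$. To do so, first remove the excess from each column, then remove the excess from each row, and then fill the deficits. Each column changes by $O(f_G)$ in $\ell_1$ norm. Its interpolated violation therefore changes by $O(f_G)$.

*Making the matrix integral.* In each column, sort the entries by the slope of $\hat v_h(\cdot,s''_i)$ on the unit interval containing the entry. The rows form one laminar family and the column prefixes form another. Fact A.2 gives an integer matrix $Y'$ with the same row and column sums, and with every prefix error below 1. The sorted slopes lie in $[-1,1]$, so summation by parts shows that each column's cost rises by at most 2. Thus
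$$\sum_iv_h(Y'_{ih},s''_i)\le\hat V^G_h+O(f_G).$$

*Moving few points.* For each color, pair the units by which entries of $Y$ exceed $Y'$ with the units by which they fall short. This gives a directed multigraph of single-point moves on $G$. Decompose it into simple cycles and
$$\frac12\sum_i\Big|s''_i-\sum_hY_{ih}\Big|=O(gH)$$
simple paths. Keep all the paths. For each entry with $Y_{ih}\ne Y'_{ih}$ that no path changes, also keep one cycle that changes it. Execute only the moves that were kept. This reassigns $O(g^2H)$ points, each once and within $G$, which gives the movement bound.

The resulting matrix $Y''$ has row sums $s''$. Each entry either equals $Y'_{ih}$, or has moved at least one unit from $Y_{ih}$ toward $Y'_{ih}$ without passing it. Since $|Y_{ih}-X^0_{ih}|<1$, the entry lies between $X^0_{ih}$ and $Y'_{ih}$. By convexity,
$$v_h(Y''_{ih},s''_i)\le v_h(X^0_{ih},s''_i)+v_h(Y'_{ih},s''_i).$$
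Sum over $i$, and use Lemma 5.3 and $\|s''-s'\|_1\le f_G$. ∎

**Proof of Theorem 5.6.** Let $a$ be a sufficiently large constant multiple of $\lceil1/\varepsilon\rceil$. For the first row, take $g=6a$. For the other rows, take $g=\lceil6a^5\log_2(Ka)\rceil$, which makes the last term in Lemma 5.4 $O(g/a)$.

There are at most $2k/g$ districts, and $\sum_Gf_G\le2k/a$. Combining Lemmas 5.2–5.5 with the contribution of the closed regions, and using $\omega H\ge1$, gives
$$\mathbb E\operatorname{mov}\le g^{O(1)}\omega HL,\qquad\mathbb E\,\mathcal N(\mathcal V)\le3\omega T+O(k/a).$$
For the first row, the second bound has an additional term $k/4$.

Either objective is at most
$$\frac1{n_{\min}}\Big(\lambda\sum_h\mathcal D_h+\frac{1-\lambda}{\omega}\,\mathcal N(\mathcal V)\Big).$$
By Lemma 5.1, its expectation is at most
$$\frac{g^{O(1)}\omega H}{n_{\min}}\sum_hn_hD_h^*+\eta'\,\frac{(1-\lambda)k}{\omega n_{\min}},$$
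where $\eta'=1/4+O(1/a)$ for the first row and $\eta'=O(1/a)$ otherwise.

For the Rawlsian objective, $\omega=1$ and $\sum_hn_hD_h^*\le n\,\mathrm{OPT}_R$. For the Utilitarian objective,
$$\frac1{\omega n_{\min}}=\sum_h\frac1{n_h},\qquad\omega H\le\frac{n_{\max}}{n_{\min}},\qquad\sum_hn_hD_h^*\le n_{\max}\mathrm{OPT}_U.$$
These give the stated guarantees in expectation. By Markov's inequality, the best of $O(a)$ independent runs is within a factor $1+1/a$ of the expectation with probability at least $1/2$. The running time is $n^{O(g)}$. ∎

## Appendix C: Limitations

Under the randomized form of ETH, the best Rawlsian coefficient achievable in polynomial time lies between $1/100$ and $1/4$. We do not determine its exact value. The Utilitarian exponent is only bounded between $\Omega(\log(1/\eta))$ and a polynomial in $1/\eta$. Both lower bounds use an unbounded number of colors, and Theorem 5.6 shows that this is unavoidable for the Rawlsian one. Finally, Algorithm 1 is not intended to be practical, and we do not know whether its additive errors can be achieved with the smaller multiplicative factors of [1].
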